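# On optimal aggregation in ranking median regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clémençon and Korba proved that Kemeny aggregation of $B$ randomized rules ranking $n$ items multiplies their average excess risk by at most $2/h$, assuming strict stochastic transitivity and a low-noise condition with margin $h$. We determine the right factor. For Kemeny aggregation it is of order $\min\{n,B,h^{-1/2}\}$, and this is not optimal: the best order achievable by any aggregator is $\min\{n,B,h^{-1/3}\}$. We attain it with a polynomial-time procedure that does not know $h$. Without the low-noise condition, consistency and rates are still preserved, with optimal factor exactly $B/\lceil B/n\rceil$. Without transitivity, Kemeny aggregation can destroy consistency, and the optimal factor is of order $\min\{n^2,B\}$.

## 1 Introduction

In *ranking median regression* (RMR), a random ranking $\Sigma\in\mathfrak S_n$ of $n\ge2$ items is to be predicted from features $X$. A rule $s:\mathcal X\to\mathfrak S_n$ has risk
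$$\mathcal R(s)=\mathbb E[d_\tau(s(X),\Sigma)],\tag{1}$$
where $d_\tau$ is the Kendall distance. The minimum risk is denoted by $\mathcal R^*$. Since local rules such as trees are unstable, Clémençon and Korba [1] proposed to train $B$ randomized rules $S_1,\dots,S_B$ and to predict at $x$ a Kemeny median $\bar s_B(x)$ of $S_1(x),\dots,S_B(x)$. Their main theorem says that this preserves consistency and learning rates. It rests on the inequality
$$\mathcal R(\bar s_B)-\mathcal R^*\le C\cdot\frac1B\sum_{b=1}^B\big(\mathcal R(S_b)-\mathcal R^*\big),\tag{2}$$
which they prove with $C=2/h$. They assume that the conditional law $P_X$ of $\Sigma$ is strictly stochastically transitive, with all pairwise probabilities at distance at least $h$ from $1/2$. Theorem 21 of [2] (arXiv version) makes the same assumptions. In binary classification, by contrast, voting preserves consistency with no margin [3].

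We find the best constant in (2), for Kemeny aggregation and for arbitrary aggregation, up to absolute factors in all of $n$, $B$ and $h$. The question comes down to counting the pairs that a consensus orders in agreement with at most a fraction $\varepsilon$ of the votes. Phung and Hamel [4] showed that a Kemeny median has no such pair when $\varepsilon<1/n$, and our margin-free constant follows quickly from their result. Betzler et al. [5] bounded the number of such pairs at the fixed threshold $1/3$.

The dependence on $h$ needs two new estimates. Let $L^*$ be the average distance from the votes to their Kemeny median. We show that the count is $O(\varepsilon L^*)$ for a Kemeny median, and we construct a single ranking for which it is $O(\varepsilon^2L^*)$ for all small $\varepsilon$. The latter estimate is related to the theorem of Fox, Keevash and Sudakov [6] on feedback arc sets in digraphs without short cycles. Applied directly to the digraph of near-unanimous pairs, that theorem gives only $O(\varepsilon L^*)$.

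Section 2 fixes notation. Section 3 proves the upper bounds. Section 4 gives matching examples and treats non-transitive distributions.

## 2 Background and Preliminaries

**Medians and transitivity.** We write $i\prec_\sigma j$ when $\sigma(i)<\sigma(j)$, and display rankings as lists from first to last. For a distribution $P$ on $\mathfrak S_n$, set
$$p_{ij}=P\{i\prec_\Sigma j\},\quad L_P(\sigma)=\mathbb E_P[d_\tau(\sigma,\Sigma)],\quad L_P^*=\min_\sigma L_P(\sigma),\quad \Delta_P(\sigma)=L_P(\sigma)-L_P^*.$$
Kemeny medians are the minimizers of $L_P$, and $\mathcal R(s)-\mathcal R^*=\mathbb E[\Delta_{P_X}(s(X))]$. We use three classes $\mathcal A\supset\mathcal T\supset\mathcal T_h$.

- $P\in\mathcal A$ if the digraph $\{(i,j):p_{ij}>1/2\}$ is acyclic. This includes all stochastically transitive distributions, with or without ties.
- $P\in\mathcal T$ if moreover no $p_{ij}$ equals $1/2$. This is strict stochastic transitivity.
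- $P\in\mathcal T_h$, for $0<h\le1/2$, if moreover condition $\mathbf{NA}(h)$ holds: $|p_{ij}-1/2|\ge h$ for all $i\ne j$.

**Aggregators.** A *profile* is a list of $B$ rankings, called votes. We denote its empirical distribution by $Q$, the pairwise probabilities of $Q$ by $q_{ij}$, and the average of $\Delta_P$ over the votes by $\Delta_P(Q)$. Since each vote is transitive,
$$q_{ik}\le q_{ij}+q_{jk}\quad\text{for distinct } i,j,k.\tag{3}$$

An *aggregator* is a map $F:\mathfrak S_n^B\to\mathfrak S_n$. It is a *Kemeny aggregator* if it always returns a median of $Q$. For a class $\mathcal P$, let $C(F,\mathcal P)$ be the least $C$ such that the output $\sigma$ of $F$ satisfies $\Delta_P(\sigma)\le C\Delta_P(Q)$ for all profiles and all $P\in\mathcal P$. It is $\infty$ if there is no such $C$.

By integration over $X$, the rule $\bar s_B(x)=F(S_1(x),\dots,S_B(x))$ satisfies (2) with $C=C(F,\mathcal P)$ whenever $P_X\in\mathcal P$ a.s. No smaller constant works in general, as is seen by taking constant rules and $\Sigma$ independent of $X$.

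**The excess risk.** Put $w_{ij}=(2p_{ij}-1)_+\in[0,1]$. Then $L_P(\sigma)=\sum_{i<j}\min\{p_{ij},p_{ji}\}+\sum_{i\prec_\sigma j}w_{ji}$. If $P\in\mathcal A$, a topological order makes the second sum vanish. Hence, as in [8],
$$\Delta_P(\sigma)=\sum_{i\prec_\sigma j}w_{ji},\qquad \Delta_P(Q)=\sum_{i\ne j}w_{ji}\,q_{ij}.\tag{4}$$
We always have $L_Q^*\le\frac12\binom n2$, by comparing a ranking with its reverse. If $P\in\mathcal T_h$ has median $\pi$, then (4) also gives $L_Q^*\le L_Q(\pi)\le\Delta_P(Q)/(2h)$.

To state bounds that depend on neither $n$ nor $h$, we use the excess risks per pair,
$$\bar r=\frac{\mathcal R(\bar s_B)-\mathcal R^*}{\binom n2},\qquad r=\frac1B\sum_{b=1}^B\frac{\mathcal R(S_b)-\mathcal R^*}{\binom n2}.$$

## 3 Aggregation of Ranking Median Regression Rules

As in [1], let $S_b=S(\cdot,Z_b,\mathcal D_N)$, where $\mathcal D_N$ is the training sample and the $Z_b$ are independent copies of a randomization variable $Z$. The risk of a randomized rule is averaged over the randomization, and consistency means that it tends to $\mathcal R^*$ in probability. The inequalities below hold for every value of $\mathcal D_N,Z_1,\dots,Z_B$.

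**Kemeny aggregation.** The first lemma is the result of [4]. We include a proof because its ingredients are needed next.

**Lemma 1.** *If $\sigma$ is a median of $Q$ and $i\prec_\sigma j$, then $q_{ij}\ge1/n$.*

*Proof.* Relabel the items so that $\sigma=(1,\dots,n)$, and put $e_{ij}=2q_{ij}-1$. For $i<j$, moving $i$ just after $j$, or $j$ just before $i$, cannot decrease $L_Q$. Hence
$$\sum_{i<k\le j}e_{ik}\ge0,\qquad\sum_{i\le k<j}e_{kj}\ge0.\tag{5}$$
By (3), $e_{ik}+e_{kj}\le2q_{ij}$. Adding the two inequalities in (5) therefore gives $4q_{ij}-2+2(j-i-1)q_{ij}\ge0$, that is, $q_{ij}\ge1/(j-i+1)$. □

The next lemma moves many items at once. It implies that, for $\varepsilon\le1/8$, at most $32\varepsilon L_Q^*$ pairs $i\prec_\sigma j$ have $q_{ij}\le\varepsilon$.

**Lemma 2.** *Let $\sigma$ be a median of $Q$. Let $c_{ij}\in[0,1]$ for $i\prec_\sigma j$, and put $A=\sum_{i\prec_\sigma j}c_{ij}q_{ij}$. Then*
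$$\sum_{i\prec_\sigma j}c_{ij}\le4A+\sqrt{8AL_Q^*}.$$

*Proof.* Keep the notation of the previous proof and fix $j$. Set
$$D_j=\sum_{k<j}q_{jk},\qquad A_j=\sum_{i<j}c_{ij}q_{ij},\qquad\beta_i=(1-2q_{ij})_+\quad(i<j).$$
By the first inequality of (5) and by (3), $(j-i)/2\le\sum_{i<k\le j}q_{ik}\le(j-i)q_{ij}+D_j$. Therefore
$$(j-i)\beta_i\le2D_j.\tag{6}$$

Let $I\subset\{i<j:\beta_i>0\}$. Move all items of $I$ just after $j$, keeping their relative order. Optimality of $\sigma$ gives
$$\sum_{i\in I}\ \sum_{k\in(i,j]\setminus I}e_{ik}\ge0.$$
We bound the inner sum using first $e_{ij}\le2q_{ij}$ and $e_{ik}\le2q_{ij}-e_{kj}$, and then the second inequality of (5):
$$\sum_{k\in(i,j]\setminus I}e_{ik}\le2(j-i)q_{ij}-\sum_{k\in(i,j)\setminus I}e_{kj}\le2(j-i)q_{ij}+\sum_{k\in I,\,k\ge i}e_{kj}.$$
Since $e_{kj}=-\beta_k$ for $k\in I$, it follows that
$$\sum_{i,k\in I,\ i\le k}\beta_k\le2\sum_{i\in I}(j-i)q_{ij}.\tag{7}$$

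Now put each $i<j$ in $I$ independently with probability $t_i=c_{ij}\beta_i$. The left side of (7) has expectation at least
$$\sum_{i\le k}t_it_k\beta_k\ge\sum_{i\le k}(t_i\beta_i)(t_k\beta_k)\ge\frac12\Big(\sum_{i<j}c_{ij}\beta_i^2\Big)^2.$$
By (6), the right side has expectation at most $4D_jA_j$. As $\beta_i^2\ge1-4q_{ij}$, we obtain
$$\sum_{i<j}c_{ij}\le4A_j+\sqrt{8A_jD_j}.$$
Sum over $j$ and apply the Cauchy–Schwarz inequality, noting that $\sum_jD_j=L_Q^*$. □

**Theorem 1.** *Let $\bar s_B$ be any Kemeny aggregated rule, and suppose that $P_X\in\mathcal A$ a.s.*

*(i) Inequality (2) holds with $C=B/\lceil B/n\rceil\le\min\{n,B\}$. In particular, if the randomized rule is consistent, then so is $\bar s_B$, with at least the same rate, for any sequence $B=B_N$.*

*(ii) If $P_X\in\mathcal T_h$ a.s., then (2) holds with $C=\min\{1/h,\ 4+h^{-1/2}\}$.*

*(iii) With no noise condition, $\bar r\le4r+2\sqrt r$.*

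*Proof.* Fix $P=P_x$, the profile at $x$, and a median $\sigma$ of $Q$.

(i) Since $Bq_{ij}$ is an integer, Lemma 1 gives $q_{ij}\ge\lceil B/n\rceil/B$ whenever $i\prec_\sigma j$. The bound follows from (4). Averaging (2) over $Z_1,\dots,Z_B$ shows that, for every $\mathcal D_N$, the excess risk of the aggregate is at most $n$ times that of the randomized rule.

(ii) Let $\pi$ be the median of $P$ and put $A'=2hL_Q(\pi)$. The triangle inequality gives $d_\tau(\sigma,\pi)\le2L_Q(\pi)\le\Delta_P(Q)/h$. This is the argument of [1], and it yields the constant $1/h$.

Next apply Lemma 2 with $c_{ij}=(w_{ji}-2h)_+$. By (4), $\Delta_P(Q)\ge A+A'$ and
$$\Delta_P(\sigma)=\sum_{i\prec_\sigma j}c_{ij}+2h\,d_\tau(\sigma,\pi)\le4A+2\sqrt{AA'/h}+2A'\le(4+h^{-1/2})(A+A').$$

(iii) Apply Lemma 2 with $c_{ij}=w_{ji}$, so that $A\le\Delta_P(Q)$, and use $L_Q^*\le\frac12\binom n2$. Then integrate over $X$ with Jensen's inequality. □

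Part (i) uses only (5). It therefore holds for any ranking that cannot be improved by relocating one item, and local search finds such a ranking in at most $B\binom n2$ moves.

**An optimal aggregator.** Call a pair $\{u,v\}$ *contested* if $1/8\le q_{uv}\le7/8$. The following procedure recurses around a pivot, as in [7], but chooses the pivot and the threshold deterministically. It is run on the full set of items.

> **THRESHOLD PIVOT AGGREGATION**
>
> **Inputs.** The frequencies $q_{ij}$ of the votes $S_1(x),\dots,S_B(x)$, and a set $U$ of items. If $|U|\le1$, return $U$.
>
> 1. (PIVOT.) Choose $v\in U$ belonging to the fewest contested pairs inside $U$. Let $m$ be the number of these pairs.
>
> 2. (THRESHOLD.) A number $t\in[1/4,3/4]$, different from all $q_{uv}$ with $u\in U\setminus\{v\}$, splits $U\setminus\{v\}$ into $U^+=\{u:q_{uv}>t\}$ and $U^-=\{u:q_{uv}<t\}$. Choose $t$ so that, for all $\varepsilon\in[0,1/8]$,
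> $$\#\{(i,j)\in U^+\times U^-:q_{ij}\le\varepsilon\}\le256\,\varepsilon^2\,m\min\{m,|U^+|,|U^-|\}.\tag{8}$$
>
> 3. (RECURSION.) Rank $U^+$ and $U^-$ recursively. Return the ranking of $U^+$, then $v$, then the ranking of $U^-$.

There are at most $|U|$ splits to try, and (8) need only be checked when $\varepsilon$ is one of the $q_{ij}$. The running time is thus polynomial in $n$ and $B$. The next proof borrows from [6] the idea of cutting along a level set at which the square root of the volume grows slowly.

**Lemma 3.** *A threshold satisfying (8) always exists. The output $\sigma$ satisfies $q_{ij}\ge1/(12n)$ whenever $i\prec_\sigma j$, and*
$$\#\{(i,j):i\prec_\sigma j,\ q_{ij}\le\varepsilon\}\le20480\,\varepsilon^2L_Q^*\qquad\text{for all }\varepsilon\in[0,1/8].\tag{9}$$

*Proof. Existence of the threshold.* Write $y_u=q_{uv}$ for $u\in U\setminus\{v\}$. Reversing all votes replaces $y_u$ by $1-y_u$ and exchanges the two sides of a split. We may therefore assume that $\#\{u:y_u<1/2\}\le\#\{u:y_u>1/2\}$. Then $|U^-|\le|U^+|$ for every admissible $t\le1/2$.

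Let $g(y)$ count the $u\in U\setminus\{v\}$ such that $\{u,v\}$ is contested and $y_u\le y$. Let $\nu$ be the measure with distribution function $\sqrt g$, which has total mass $\sqrt m$. Put $\lambda=8\sqrt m$, and let $E$ be the union of the bounded open intervals $J$ with $\nu(J)>\lambda|J|$.

If $m=0$, then $E$ is empty. Otherwise we use the usual proof of the Hardy–Littlewood maximal inequality. Any compact subset of $E$ is covered by finitely many such intervals with no point lying in three of them, so $|E|\le2\sqrt m/\lambda=1/4$. Being open, $E$ cannot contain $[1/4,1/2]$.

Choose $t\in[1/4,1/2]\setminus E$. Then $\nu(J)\le\lambda|J|$ for all open intervals containing $t$, and hence for all closed ones. In particular $t$ is not an atom of $\nu$, so it differs from every $y_u$.

Suppose that $(i,j)\in U^+\times U^-$ and $q_{ij}\le\varepsilon\le1/8$. By (3), $y_j<t<y_i\le y_j+\varepsilon$. So $y_i$ and $y_j$ lie within $\varepsilon$ of $t$, and both $\{i,v\}$ and $\{j,v\}$ are contested. With $\varphi=\sqrt{g(t)}$ and $z=\lambda\varepsilon$, the number of such pairs is at most
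$$\big(g(t+\varepsilon)-g(t)\big)\big(g(t)-g(t-\varepsilon)\big)\le(2\varphi z+z^2)\big(\varphi^2-(\varphi-z)_+^2\big)\le4\varphi^2z^2.$$
Indeed, the middle expression equals $4\varphi^2z^2-z^4$ if $z\le\varphi$, and is at most $3\varphi^2z^2$ otherwise. Finally, $4\varphi^2z^2=256\varepsilon^2m\,g(t)$ and $g(t)\le\min\{m,|U^-|\}$. This proves (8).

*The lower bound on $q_{ij}$.* The order of each pair is decided in exactly one call. If $i\prec_\sigma j$ and one of the two items is the pivot of that call, then $q_{ij}\ge1/4$. So every pair with $i\prec_\sigma j$ and $q_{ij}\le1/8$ lies in $U^+\times U^-$ for some call. For such a pair, (8) with $\varepsilon=q_{ij}$ gives $1\le128\,q_{ij}^2n^2$, whence $q_{ij}\ge1/(12n)$.

*Summing over the calls.* In a call with $s=\min\{|U^+|,|U^-|\}\ge1$, divide the amount $m\min\{m,s\}$ equally among the items of the smaller side (either side in case of a tie). Consider an item $u$ that belongs to $D$ contested pairs in total. In any call containing $u$, the choice of pivot ensures $m\le D$. Hence $u$ receives at most $\min\{|U|,D,D^2/s\}$ from that call.

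The calls that charge $u$ are nested, $U_1\subset U_2\subset\cdots$, and satisfy $2s_k\le|U_k|\le s_{k+1}$. By summing geometric series, those with $|U_k|\le D$ contribute at most $2D$, and so do those with $s_k\ge D$. At most one call has $s_k<D<|U_k|$. Thus $u$ receives at most $5D$ in total.

If $\Gamma$ is the number of contested pairs, the left side of (9) is therefore at most $256\varepsilon^2\cdot10\Gamma$. Every contested pair contributes at least $1/8$ to $L_Q^*$, so $\Gamma\le8L_Q^*$. □

**Theorem 2.** *Let $\bar s_B$ be obtained by threshold pivot aggregation, and suppose that $P_X\in\mathcal A$ a.s.*

*(i) Inequality (2) holds with $C=\min\{12n,B\}$, so consistency and rates are preserved.*

*(ii) If $P_X\in\mathcal T_h$ a.s., then (2) holds with $C=42\,h^{-1/3}$.*

*(iii) With no noise condition, $\bar r\le42\,r^{2/3}$.*

*Proof.* If $i\prec_\sigma j$, then $q_{ij}$ is at least $1/(12n)$ and is a positive multiple of $1/B$. Part (i) follows from (4).

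For $0<\varepsilon\le1/8$, split the first sum in (4) according to whether $q_{ij}>\varepsilon$. By (9),
$$\Delta_P(\sigma)\le\Delta_P(Q)/\varepsilon+20480\,\varepsilon^2L_Q^*.$$
For (ii), use $L_Q^*\le\Delta_P(Q)/(2h)$ and take $\varepsilon=h^{1/3}/32$. For (iii), use $L_Q^*\le\frac12\binom n2$ and integrate to get $\bar r\le r/\varepsilon+10240\,\varepsilon^2$. Take $\varepsilon=r^{1/3}/32$, or let $\varepsilon\to0$ if $r=0$. □

The numerical constants have not been optimized. The gain over Theorem 1 lies in the exponents.

## 4 Worst-Case Results

We now show by explicit examples that the bounds above are sharp. Table 1 collects the conclusions.

| Class of distributions | Kemeny aggregators | Best aggregator |
|---|---|---|
| $\mathcal T_h$ | $\asymp\min\{n,B,h^{-1/2}\}$ | $\asymp\min\{n,B,h^{-1/3}\}$ |
| $\mathcal T$ or $\mathcal A$ | $B/\lceil B/n\rceil$ | $B/\lceil B/n\rceil$ |
| all ($n\ge6$) | $\infty$ (odd $B\ge3$) | $\asymp\min\{n^2,B\}$ |

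Table 1: The best constant in (2). The sign $\asymp$ hides absolute factors only.

The examples use a device going back to McGarvey [9]. Let $\pi$ be a ranking and $H$ a set of disjoint pairs of items adjacent in $\pi$. Let $\pi'$ be the reverse of $\pi$, except that the pairs of $H$ keep their order. Set
$$P_{\pi,H,h}=(\tfrac12+h)\delta_\pi+(\tfrac12-h)\delta_{\pi'}.$$
For $h>0$, this distribution $P$ belongs to $\mathcal T_h$. If $\sigma$ disagrees with $\pi$ on exactly $\ell$ pairs of $H$, then
$$\Delta_P(\sigma)=(1-2h)\ell+2h\,d_\tau(\sigma,\pi)\ge\ell.\tag{10}$$

**Theorem 3.** *Let $n\ge2$, $B\ge1$ and $0<h\le1/2$.*

*(i) Every aggregator $F$ satisfies $C(F,\mathcal T)\ge B/\lceil B/n\rceil$ and $C(F,\mathcal T_h)\ge\frac14\min\{n,B,h^{-1/3}\}$.*

*(ii) Every Kemeny aggregator $F$ satisfies $C(F,\mathcal T_h)\ge\frac15\min\{n,B,h^{-1/2}\}$.*

*(iii) As $n$ and $B$ vary, every family of aggregators has instances in $\mathcal T$ with $r\to0$ and $\bar r\ge r^{2/3}/2>0$. Kemeny aggregators have instances in $\mathcal T$ with $r\to0$ and $\bar r\ge\sqrt r/3>0$.*

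*Proof.* (i) Let $2\le m\le n$. The votes form a Condorcet cycle: they are the cyclic shifts of $(1,\dots,m)$, each followed by $m+1,\dots,n$ and each used at most $\lceil B/m\rceil$ times.

The output $\sigma$ must put $k+1$ before $k$ for some $k\le m$, with indices taken modulo $m$. Only the shift starting with $k+1$ does so. Let $\pi$ be the shift starting with $k$, let $H=\{\{k,k+1\}\}$, and take $P=P_{\pi,H,h}$. Two shifts are at distance at most $m^2/4$, so (10) gives
$$\Delta_P(\sigma)\ge1,\qquad\Delta_P(Q)\le\lceil B/m\rceil/B+hm^2/2.\tag{11}$$
Taking $m=n$ and $h\to0$ proves the first claim.

For the second, put $\mu=\min\{n,B,h^{-1/3}\}$ and $m=\max\{2,\lceil\mu\rceil\}\in[\mu,2\mu]$. Then $\Delta_P(Q)\le1/m+1/B+2h\mu^2\le4/\mu$.

(ii) Take items $a_1,\dots,a_k,b_1,\dots,b_k$ and a list $M$ of $m\ge0$ further items. Any remaining items come last, in a fixed order, in all votes. Let
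$$\sigma_0=(a_1,\dots,a_k,M,b_1,\dots,b_k),$$
$$\pi=(b_1,a_1,\dots,b_k,a_k,M),\qquad\rho=(M,b_k,a_k,\dots,b_1,a_1),$$
and $Q=\varepsilon\delta_{\sigma_0}+\frac{1-\varepsilon}2(\delta_\pi+\delta_\rho)$. Let $H$ consist of the pairs $\{a_s,b_s\}$. These are the only pairs on which both $\pi$ and $\rho$ disagree with $\sigma_0$.

Suppose that $b_s\prec_\sigma a_s$ for exactly $\ell$ indices $s$. Then
$$L_Q(\sigma)-L_Q(\sigma_0)\ge\varepsilon\,d_\tau(\sigma,\sigma_0)-(1-\varepsilon)\ell.$$
For each such $s$ and each $u\in M$, the ranking $\sigma$ disagrees with $\sigma_0$ on $\{a_s,u\}$ or on $\{u,b_s\}$. Hence $d_\tau(\sigma,\sigma_0)\ge(m+1)\ell$. It follows that $\sigma_0$ is the unique median of $Q$ as soon as $\varepsilon>1/(m+2)$. For $P=P_{\pi,H,h}$, (10) gives $\Delta_P(\sigma_0)\ge k$.

Now take $k=1$, in which case (10) gives $\Delta_P(Q)=\varepsilon+2hm$. Choose $m=\min\{n-2,\lfloor(2h)^{-1/2}\rfloor\}$. Let $B\varepsilon$ be the least integer that exceeds $B/(m+2)$ and has the parity of $B$. It is at most $B$, so $Q$ is a profile of $B$ votes. With $\mu=\min\{n,B,h^{-1/2}\}$,
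$$\Delta_P(Q)\le\frac1{m+2}+\frac2B+2hm\le\frac{\sqrt2+2+\sqrt2}{\mu}<\frac5\mu.$$

(iii) In (11), take $m=B=n$ and $h=n^{-3}$. Then $\bar r\ge2/n^2$ and $0<r\le6/n^3$, which gives the first claim.

In the construction of (ii), take $m=k$, $n=3k$, $B=2(k+1)$ and $\varepsilon=1/(k+1)$. As $h\to0$, $\Delta_P(Q)$ tends to $k/(k+1)$. For small $h$ we thus have $0<r\le1/\binom n2$ and $\bar r\ge k/\binom n2$. This gives the second claim. □

These lower bounds concern inequality (2), which holds for each realization of the ensemble. For arbitrary aggregators this qualification is needed, since returning the first vote has factor one on average over $Z$.

For Kemeny aggregation the lower bounds survive this averaging. Draw the votes independently from the distribution $Q$ of (ii), with $k=1$. Its median is unique, so the consensus equals $\sigma_0$ with probability tending to one as $B\to\infty$. The ratio of averaged excess risks therefore also reaches the order $\min\{n,h^{-1/2}\}$.

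**Dropping transitivity.** Theorem 1 shows that the low-noise condition in [1] is not needed for consistency. Transitivity cannot be removed in the same way. Let $\mathcal P_{\rm all}$ be the class of all distributions on $\mathfrak S_n$.

**Theorem 4.** *Let $n\ge6$ and $m=\lfloor n/2\rfloor$.*

*(i) There are a distribution satisfying $\mathbf{NA}(h)$ for some $h>0$, and a randomized rule with zero excess risk, all of whose Kemeny aggregates are inconsistent for every odd $B\ge3$.*

*(ii) Some polynomial-time aggregator $F$ satisfies $C(F,\mathcal P_{\rm all})\le\min\{B,\binom n2+1\}$.*

*(iii) Every aggregator with $C(F,\mathcal P_{\rm all})<\infty$ satisfies $C(F,\mathcal P_{\rm all})\ge C(F,\mathcal T)\ge B/\lceil B/\binom m2\rceil$.*

Thus an aggregator that is valid for all distributions pays the factor of order $\min\{n^2,B\}$ even on transitive ones.

*Proof.* We begin with (ii). Identify each ranking with its vector of $\binom n2$ pairwise indicators. Then $\Delta_P$ is an affine function that is nonnegative on rankings. By Carathéodory's theorem, the mean of the votes is a convex combination of at most $\min\{B,\binom n2+1\}$ of them, and linear programming finds one. Return a vote $\sigma$ with the largest coefficient $\alpha$. Then $\alpha\Delta_P(\sigma)\le\Delta_P(Q)$, which proves (ii).

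For the other parts we use Maksimenko's embedding of the Boolean quadric polytope as a face of the linear ordering polytope [10], and verify what we need. Name the items $a_1,b_1,\dots,a_m,b_m$, with one extra item $c$ if $n$ is odd. Write $[u\prec v]$ for the indicator that $u$ precedes $v$. Set $x_i=[b_i\prec a_i]$, set $z_{ij}=[b_i\prec a_j]$ for $i<j$, and define
$$\Phi=\sum_{i<j}\Big\{[b_j\prec a_i]+\big(z_{ij}+[a_j\prec a_i]-x_i\big)+\big([b_j\prec b_i]+z_{ij}-x_j\big)\Big\}.$$
If $n$ is odd, add $\sum_{u\neq c}[c\prec u]$ to $\Phi$. By transitivity of rankings, each of the three terms in braces is a nonnegative integer.

Suppose that $\Phi=0$. Then $z_{ij}\le\min\{x_i,x_j\}$. Also, $x_i=x_j=1$ forces $b_i\prec a_i\prec b_j\prec a_j$. Hence, for $i<j$,
$$[b_j\prec a_i]=0,\quad z_{ij}=x_ix_j,\quad[a_j\prec a_i]=x_i(1-x_j),\quad[b_j\prec b_i]=x_j(1-x_i).\tag{12}$$
The ranking is therefore determined by the set $T=\{i:x_i=1\}$. Conversely, every $T$ arises from a ranking $\sigma_T$ with $\Phi=0$. It lists the $a_i$ with $i\notin T$, then the pairs $(b_i,a_i)$ with $i\in T$, then the $b_i$ with $i\notin T$, each group by increasing $i$, and finally $c$ if present.

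For $k\in\{1,2\}$, let
$$f_k=3m\Phi+k^2-(2k-1)\sum_ix_i+2\sum_{i<j}z_{ij}.$$
Then $f_k>0$ when $\Phi\ge1$, and $f_k(\sigma_T)=(|T|-k)^2$.

Using $[u\prec v]=1-[v\prec u]$, write $f_k$ as a constant plus $\sum\gamma_{uv}[v\prec u]$, with $\gamma_{uv}\ge0$ and one orientation for each pair. Inspection of the coefficients shows that every pair occurs with $\gamma_{uv}>0$. If $\pi$ begins with $u,v$, then $P_{\pi,\{\{u,v\}\},0}$ has $p_{uv}=1$ and probability $1/2$ on all other pairs. Let $P_k$ be the mixture of these distributions with weights proportional to $\gamma_{uv}$.

Then $\Delta_{P_k}$ is a positive multiple of $f_k$, so the medians of $P_k$ are exactly the $\sigma_T$ with $|T|=k$. No pairwise probability of $P_k$ equals $1/2$, so $\mathbf{NA}(h)$ holds for some $h>0$.

(i) Take $P_X=P_1$ and the rule that outputs $\sigma_{\{Z\}}$, with $Z$ uniform on $\{1,\dots,m\}$. Its excess risk is zero. With a positive probability that does not depend on $N$, each value of $Z$ occurs in fewer than half of the $B$ draws. By (12), each pair is ordered differently from $\sigma_\emptyset$ by at most one of the rankings $\sigma_{\{i\}}$. On this event, a strict majority thus agrees with $\sigma_\emptyset$ on every pair. The unique consensus is then $\sigma_\emptyset$, which is not a median of $P_1$.

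(iii) Take as votes the $\sigma_T$ with $|T|=2$, each used at most $\lceil B/\binom m2\rceil$ times. Since $\Delta_{P_2}(Q)=0$, the output must be $\sigma_{\{i,j\}}$ for some $i<j$. It puts $b_i$ before $a_j$, and by (12) no other $\sigma_T$ with $|T|=2$ does so. Apply (10) with $\pi$ beginning with $a_j,b_i$ and $H=\{\{a_j,b_i\}\}$, and let $h\to0$. □
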